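# Stochastic Approximation of Discontinuous Cooperative Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic approximation processes with step sizes $a/n$ whose average vector field is cooperative and uniformly irreducible. No continuity is assumed. If the noise is bounded, preserves order and is nondegenerate, then almost every bounded sample path converges to a single point. The vector field takes arbitrarily small values in every neighborhood of the limit, and the limit is not linearly unstable. As an application, fictitious play converges almost surely in every finite strictly supermodular game when players use exact best responses, apart from logit mistakes of any fixed positive probability.

## 1 Introduction

This paper determines the long-run behavior of a class of stochastic processes from the order structure of their expected motion. The processes satisfy

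$$X_{n+1}-X_n=\gamma_n\big(F(X_n)+U_{n+1}\big),\tag{1.1}$$

where $F$ is a vector field on $\mathbb R^k$, $\gamma_n$ is a step size, and $U_{n+1}$ is a noise term with conditional mean zero. The usual way to analyze (1.1) is to compare it with the ordinary differential equation (ODE)

$$\frac{dx}{dt}=F(x).\tag{1.2}$$

The comparison is classical for Lipschitz $F$ (see Benaïm (1999)). Best responses and threshold rules, however, make $F$ discontinuous. Gorodeisky (2008) recovers the comparison along solutions that cross the discontinuities at a speed bounded away from zero. He also shows, by an argument specific to the rock-scissors-paper game, that a best-response process escapes from an unstable equilibrium lying on the discontinuities. For general discontinuous fields one replaces (1.2) by a differential inclusion.[^1] This confines the process to a chain transitive set, which may be an unstable cycle or a rest point created by the convexification. It does not tell us whether the process converges.

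Consider cooperative fields, in which raising one coordinate can only raise the growth rates of the others. They describe learning in supermodular games and urns with increasing returns. Such fields may have unstable cycles, but in the smooth irreducible case almost every bounded solution of (1.2) approaches the equilibria (Hirsch (1985)). Benaïm (2000) asked whether the stochastic process does so as well. Benaïm & Faure (2012) proved that it does for smooth dissipative $F$ and $\gamma_n=1/n$. The limit set is then an ordered arc of equilibria that are not linearly unstable, and it is a point if $F$ is analytic. This also settled a conjecture of Hofbauer & Sandholm (2002) on stochastic fictitious play. As in Pemantle (1990), the proof rests on linearization and on differentiable invariant manifolds.[^2]

Here we prove convergence without any regularity. The field may have a dense set of discontinuities, and (1.2) may have many solutions or none. The process nevertheless converges almost surely to one point. This point is a zero of $F$ in a limiting sense that involves no convexification, and it is not linearly unstable. In return we require the noise to preserve order. This holds for i.i.d. additive noise and for monotone urns, but not for all the martingale noise allowed by Benaïm & Faure (2012).

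The proof runs a second process with a very small upward bias, so that the two laws are almost the same. If the first process does not converge, the second stays above longer and longer stretches of its path, and finally gains a lead whose size does not depend on the bias. This is incompatible with the closeness of the laws.[^3]

Section 2 states the result for additive noise, and Section 3 presents the general model and the main theorem. Section 4 contains the deterministic part of the proof, and Section 5 the probabilistic part. Section 6 treats additive noise and urns, and Section 7 treats fictitious play.

[^1]: See Benaïm et al. (2005), Nguyen & Yin (2021), and Borkar & Shah (2023).

[^2]: Jiang et al. (2024) study stochastic stability for irreducible cooperative systems. Lions & Seeger (2023) develop a finite-horizon theory for discontinuous increasing fields. Hill et al. (1980) prove convergence for a class of discontinuous urns in one dimension.

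[^3]: Comparing a solution with its own time translates goes back to Hirsch (1985); see also the sliding method of Berestycki & Nirenberg (1991). Combining a coupling with a small change of measure is a known device; see, e.g., Chatterjee (2019).

## 2 A Simple Case

We write $\|\cdot\|$ for the maximum norm and $\langle x\rangle$ for $\sum_i x_i$. Inequalities between vectors hold coordinatewise, and $x\ll y$ means that $x_i<y_i$ for all $i$. For a scalar $h$, we write $x+h$ for $x+h(1,\dots,1)$. The letter $J$ always denotes a nonempty proper subset of $\{1,\dots,k\}$.

Let $F:\mathbb R^k\to\mathbb R^k$ be Borel. Let $X$ satisfy (1.1) from a given initial point, with $\gamma_n=a/(n+1)$ for some $a>0$.

**Assumption S.** For every cube $Q$ there are $L,\kappa>0$ such that $G(x)=F(x)+Lx$ satisfies S1 and S2 for all $x\le y$ in $Q$. The noise satisfies S3.

- **S1.** $G(x)\le G(y)$.
- **S2.** $\sum_{i\notin J}\big(G_i(y)-G_i(x)\big)\ge\kappa\min_{j\in J}(y_j-x_j)$ for every $J$.
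- **S3.** The $U_n$ are i.i.d., bounded and centered, and their support contains two points $u\ll u'$.

Condition S1 is cooperativity. Condition S2 is irreducibility: raising a group of coordinates has a proportional effect outside the group. Both hold for every $C^1$ field whose Jacobian is everywhere irreducible with nonnegative off-diagonal entries. They continue to hold if an arbitrary nondecreasing Borel function is added to such a field.

**Definition 2.1.** A point $p$ is a *limiting zero* of $F$ if there are points $z_j\to p$ with $F(z_j)\to0$. It is *expanding* if there are $\ell\gg0$, $\alpha>0$ and a neighborhood $O$ of $p$ such that

$$\ell\cdot\big(F(y)-F(x)\big)\ge\alpha\,\ell\cdot(y-x)\quad\text{for all }x\le y\text{ in }O.\tag{2.1}$$

**Theorem 2.2.** *Under Assumption S, almost surely on the event $\{\sup_n\|X_n\|<\infty\}$, the process $X_n$ converges to a limiting zero of $F$ that is not expanding.*

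*Remark 2.1.* A limiting zero at which $F$ is continuous is a zero. For the $C^1$ fields above, every linearly unstable zero $p$ is expanding: take $\ell$ to be the left Perron vector of $DF(p)$.

## 3 The General Model

### 3.1 The Deterministic Process

Let $\Omega\subset\mathbb R^k$ be bounded, open and convex, and let $\Sigma\subset\Omega$ be compact and convex. Let $B:\Omega\to\mathbb R^k$ be bounded, and put $F(x)=B(x)-x$.

**Assumption G.** There is $\kappa\in(0,1]$ such that for all $x\le y$ in $\Omega$:

- **G1.** $B(x)\le B(y)$.
- **G2.** $\sum_{i\notin J}\big(B_i(y)-B_i(x)\big)\ge\kappa\min_{j\in J}(y_j-x_j)$ for every $J$.

The assumption is preserved when the order is reversed. Fix $\Lambda\ge1$ such that $\|x\|,\|B(x)\|\le\Lambda/2$ on $\Omega$, and let

$$\theta=e^{-1}\big(\kappa/(2k^2)\big)^{k-1}.$$

For $\eta>0$, let $B_\eta(x)$ be the closed convex hull of $\{B(z):z\in\Omega,\ \|z-x\|\le\eta\}$. Let $B_0(x)=\bigcap_{\eta>0}B_\eta(x)$.

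**Definition 3.1.** An *$\eta$-orbit* is an absolutely continuous path $x$ in $\Omega$ with $x'+x\in B_\eta(x)$ almost everywhere. A *rest point* is a point $p$ with $p\in B_0(p)$.

Every $\eta$-orbit is $\Lambda$-Lipschitz. A rest point is a constant $\eta$-orbit for every $\eta>0$. We say that a point $y$ *leads* $z$ by $h$ if $y\ge z+h$. Two points are *$h$-ordered* if one leads the other by $h$.

**Definition 3.2.** An absolutely continuous path $y$ *dominates* another such path $z$ on an interval if $m=y-z$ is nonnegative there and, almost everywhere,

$$m'+m\ge0,\qquad \sum_{i\notin J}(m'+m)_i\ge\frac\kappa2\min_{j\in J}m_j\quad\text{for every }J.\tag{3.1}$$

**Lemma 3.3.** *If $y$ dominates $z$ on an interval, then $e^tm(t)$ is nondecreasing there. If the interval contains $[t,t+1]$, then $m(t+1)\ge\theta\|m(t)\|$.*

*Proof.* The first claim is immediate. Let $w(u)=e^{u-t}m(u)$ and $q=\kappa/(2k^2)$. We show that for $l=0,\dots,k-1$, at least $l+1$ coordinates of $w(t+l/k)$ are at least $q^l\|m(t)\|$.

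This is clear for $l=0$. Let $J$ consist of $l+1<k$ such coordinates. By (3.1), the sum of the remaining coordinates of $w$ grows from then on at rate at least $(\kappa/2)q^l\|m(t)\|$. After time $1/k$, one of them is at least $q^{l+1}\|m(t)\|$. The case $l=k-1$ gives the lemma. ∎

*Remark 3.1.* This proof uses the second inequality in (3.1) only when $\min_{j\in J}m_j\ge\theta\|m(t)\|$.

**Lemma 3.4.** *Let $y$ and $z$ be $\eta$-orbits on $[0,T]$. If $y(0)\ge z(0)+\mu$ with $\mu>4\eta e^T$, then $y$ dominates $z$ on $[0,T]$.*

*Proof.* Suppose that $m(t)\ge4\eta$. Every point within $\eta$ of $y(t)$ then exceeds every point within $\eta$ of $z(t)$ by at least $m(t)/2$. Applying Assumption G and taking closed convex hulls gives (3.1). As long as this lasts, $m(t)\ge\mu e^{-t}>4\eta$. By continuity it lasts until time $T$. ∎

**Lemma 3.5.** *Let $y$ dominate each member of a family of paths $z_\sigma$ on $[t,t+2]$, and suppose that $g=\max_\sigma\|y(t)-z_\sigma(t)\|$ is attained. Then either two of the points $z_\sigma(t+1)$ are $\theta g/2$-ordered, or $y(t+2)$ leads every $z_\sigma(t+2)$ by $\theta^2g/2$.*

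*Proof.* Put $m_\sigma=y-z_\sigma$, and let $\sigma'$ attain the maximum. Then $m_{\sigma'}(t+1)\ge\theta g$. If $\|m_\sigma(t+1)\|\le\theta g/2$ for some $\sigma$, then $z_\sigma(t+1)\ge z_{\sigma'}(t+1)+\theta g/2$. Otherwise, apply Lemma 3.3 to each $m_\sigma$ at time $t+1$. ∎

We will often use the following observation. If $y\ge z$ and $y\ge z'$, then $\max\{\|y-z\|,\|y-z'\|\}\ge\|z-z'\|$.

**Lemma 3.6.** *Let $x$ be an $\eta$-orbit on $[v,\infty)$. Suppose that $x(v+\Delta)\le x(v)-\mu$, where $\Delta>0$ and $\mu>4\eta e^\Delta$. Then for every $T\ge v+\Delta$ there is $u\in[v,v+\Delta]$ with $x(T)\le x(u)-\mu e^{-\Delta}$. The same holds with the order reversed.*

*Proof.* If $x(v+j\Delta)\le x(v)-\mu$, then Lemmata 3.3 and 3.4 give $x(v+j\Delta+\tau)\le x(v+\tau)-\mu e^{-\tau}$ for $0\le\tau\le\Delta$. In particular, $x(v+(j+1)\Delta)\le x(v+\Delta)\le x(v)-\mu$. The lemma follows by induction on $j\ge1$. ∎

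### 3.2 The Stochastic Approximation Processes

Let $\zeta_n$ be i.i.d. random elements, and let $\omega_n\in\{0,1\}$ be independent fair coins, independent of the $\zeta_n$. Let $H(x,\zeta,\omega)\in\Sigma$ be a measurable function, defined for $x\in\Sigma$. Starting from a given $X_0\in\Sigma$, define

$$X_{n+1}-X_n=\gamma_n\big(H(X_n,\zeta_{n+1},\omega_{n+1})-X_n\big).\tag{3.2}$$

**Assumption N.**

- **N1.** $H$ is nondecreasing in $x$ and in $\omega$, and $\mathrm E\,H(x,\zeta_1,\omega_1)=B(x)$ on $\Sigma$.
- **N2.** All coordinates of $D(x)=\mathrm E[H(x,\zeta_1,1)-H(x,\zeta_1,0)]$ are bounded below on $\Sigma$ by a positive constant.
- **N3.** $0<\gamma_n\le1$, and $\gamma_n=a/n+O(n^{-2})$ for some $a\ge1$.

By N1, the process has the form (1.1) with bounded martingale difference noise. Condition N2 says that the noise has some effect in a positive direction. We can now state the main result.

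**Theorem 1.** *Under Assumptions G and N, the process (3.2) converges almost surely to a limiting zero of $F$ that is not expanding.*

## 4 Amplifying a Lead

This section is deterministic and uses only Assumption G. Its constants depend only on $k$, $\kappa$ and $\Lambda$, unless stated otherwise.

### 4.1 The Amplification Result

Let $K=2\lceil32/\theta^4\rceil^k$. A lead over one point of an orbit can be turned into a lead over a stretch of duration $K$, and then into an order relation involving any later point. The loss does not depend on how late that point is.

**Theorem 2.** *There is a constant $\nu\ge6$ with the following property. Let $0<h\le1/2$ and $0<\eta\le h^{2\nu}$. Let $y$ and $x$ be $\eta$-orbits on $[t_0,\infty)$ and $[u_0-K,\infty)$, respectively, with $y(t_0)\ge x(u_0)+h$. Then there is an interval $A\subset[u_0-K,\infty)$ of length $K$ such that:*

1. *For some $t\ge t_0$, the point $y(t)$ leads every point of $x(A)$ by $h^\nu$.*
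2. *For every $T\ge\max A$ there is $u\in A$ such that either $x(u)$ and $x(T)$ are $h^\nu$-ordered, or some $y(t)$ with $t\ge t_0$ leads both of them by $h^\nu$.*

### 4.2 Proof of Theorem 2

We first show that the set of time shifts of $x$ that lie below $y$ grows geometrically. We then find a nearly closed loop in the resulting stretch of $x$. Finally, we use the loop to maintain a lead indefinitely.

#### 4.2.1 The First Step

The next proposition replaces linearization. It is also used in Section 5, for leads smaller than the noise.

**Proposition 4.1.** *For every $S\ge1$ there is a constant $C_S$ with the following property. Let $0<s_*\le S$, $0<h\le1/2$ and $T\ge C_S\log(1/h)$. Let $x$ be $\Lambda$-Lipschitz on $[-s_*,T+s_*]$. Let $y$ be a path on $[0,T]$ with $y(0)\ge x(0)+h$ and $\|y(t)-x(u)\|\le2\Lambda$ for all $t,u$. Suppose that*

**(P)** *whenever $|\sigma|\le s_*$ and $y(t)\ge x(t+\sigma)$, the path $y$ dominates $x(\cdot+\sigma)$ on $[t,T]$.*

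*Then there is an interval $I\ni0$ of length $s_*$ such that $y(T)\ge x(T+\sigma)$ for all $\sigma\in I$.*

*Proof.* Put $m_\sigma(u)=y(u)-x(u+\sigma)$, and divide time into stages of length $W=4S+1$. At the start $t$ of each stage we have an interval $I=[\alpha,\beta]\ni0$, of length $s\le s_*$, whose shifts are all dominated on $[t,T]$. Initially $I=[0,\min\{s_*,h/\Lambda\}]$.

Let $g(u)=\max_{\sigma\in I}\|m_\sigma(u)\|$, so that $e^ug(u)$ is nondecreasing for $u\ge t$. Call the stage *calm* if $g(t+W)\le e^Wg(t)$. In a calm stage,

$$g(u)\le e^{2W}g(t)\quad\text{for }t\le u\le t+W.\tag{4.1}$$

We show that $I$ can be enlarged in every calm stage with $s<s_*$.

*One half of $I$ has a uniform lead.* Let $\mu=e^{-S}g(t)/4$. Suppose that there are $\sigma_1$ in the left half of $I$ and $\sigma_2$ in the right half such that $\|m_{\sigma_1}\|,\|m_{\sigma_2}\|\le\mu$ throughout $[t,t+2S]$. Take $v\le v'$ in $t+S+I$ with $v'-v\le s/2$. The shifts $\sigma_1+(v'-v)$ and $\sigma_2-(v'-v)$ belong to $I$, and so

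$$x(v')\le y(v-\sigma_1)\le x(v)+\mu,\qquad x(v)\le y(v'-\sigma_2)\le x(v')+\mu.$$

Thus $x(t+S+I)$ has diameter at most $2\mu$, and $g(t+S)\le3\mu$. This contradicts $g(t+S)\ge e^{-S}g(t)=4\mu$.

Consequently, for every $\sigma$ in one of the two halves, $\|m_\sigma\|$ exceeds $\mu$ somewhere in $[t,t+2S]$. By Lemma 3.3, all $\sigma$ in that half satisfy

$$m_\sigma(u)\ge r:=\theta\mu e^{-W}\quad\text{for }t+2S+1\le u\le t+W.\tag{4.2}$$

*The interval extends on that side.* Let $N=\lceil4e^{3W+S}/\theta\rceil^k$ and $t'=t+3S+1$. Fix $0<\tau\le\min\{s/(2N),s_*-s\}$. By (4.1), the $N+1$ points

$$z_j=x(t'+\alpha+j\tau),\qquad j=0,\dots,N,$$

lie in a cube of side $e^{2W}g(t)$. This cube is covered by $N$ cubes of side $r$. Hence $\|z_i-z_j\|\le r$ for some $i<j$.

If (4.2) holds on the right half, take $u=t'-s+(j-1)\tau$ and $\sigma=\beta-(j-i-1)\tau$. Then

$$y(u)\ge x(u+\sigma)+r=z_i+r\ge z_j=x(u+\beta+\tau).$$

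If it holds on the left half, take $u=t'+(i+1)\tau$ and $\sigma=\alpha+(j-i-1)\tau$. Then

$$y(u)\ge x(u+\sigma)+r=z_j+r\ge z_i=x(u+\alpha-\tau).$$

In either case, (P) shows that the new shift is dominated from time $t+W$ on. This holds for every $\tau$ in the stated range. The length of $I$ therefore increases to $\min\{s_*,(1+1/(2N))s\}$.

*Counting stages.* The length reaches $s_*$ after $O(\log(1/h))$ calm stages. Enlarging $I$ does not decrease $g$, so after $n_1$ calm stages and $n_2$ other stages we have $he^{W(n_2-n_1)}\le2\Lambda$. The total number of stages needed is therefore also $O(\log(1/h))$. ∎

#### 4.2.2 The Second Step

We return to Theorem 2 and shift time so that $t_0=u_0=0$. Below, Lemmata 3.4 and 3.6 are applied only to leads of at least $h^C$, over periods of length at most $C\log(1/h)$, where $C$ is a constant that does not depend on $\nu$. For sufficiently large $\nu$, all these applications are valid and all the resulting leads are at least $h^\nu$.

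Let $T_1=C_K\log(2/h)$ and $\tilde y(t)=y(t)-(h/2)e^{-t}$. If $\tilde y(t)\ge x(t+\sigma)$, then $y$ dominates $x(\cdot+\sigma)$ on $[t,T_1]$ by Lemma 3.4. So does $\tilde y$, because subtracting a multiple of $e^{-t}$ does not change $m'+m$. Thus $\tilde y$ satisfies (P) with $s_*=K$. Proposition 4.1 gives an interval $I\ni0$ of length $K$ with

$$y(T_1)\ge x(T_1+\sigma)+h_1\quad\text{for all }\sigma\in I,\qquad h_1=(h/2)e^{-T_1}.$$

Let $g(t)=\max_{\sigma\in I}\|y(t)-x(t+\sigma)\|$. Let $t$ be the first of $T_1,T_1+2,\dots$ with $g(t+2)\le2g(t)$, and write $g=g(t)$. Then $g\ge h_1$ and $t-T_1\le2\log_2(\Lambda/h_1)$. By Lemma 3.4, $y$ dominates all the shifts in $I$ on $[T_1,t+2]$, with a lead of at least $h^\nu$. We apply Lemma 3.5 to these shifts.

Suppose that its first alternative holds, and take $A=t+1+I$. Part 1 of the theorem holds at time $t+1$. Two points of $x(A)$ are $\theta g/2$-ordered, so Lemma 3.6 gives part 2.

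Otherwise, take $A=t+2+I$. Then

$$y(t+2)\ge x(u)+r\quad\text{for all }u\in A,\qquad r=\theta^2g/2,\tag{4.3}$$

which gives part 1. Put $\mu=\theta^2r/8=\theta^4g/16$. The set $x(A)$ lies in a cube of side $2g$, which is covered by $K/2$ cubes of side $\mu$. Hence there are $v<v'$ in $A$, with $v'-v$ an even integer, such that

$$\|x(v)-x(v')\|\le\mu.\tag{4.4}$$

#### 4.2.3 The Last Step

It remains to deduce part 2 from (4.3) and (4.4). Fix $T\ge\max A$, and let $b_0$ be the last time in $[\max A,T]$ at which $x$ is within $r/2$ of $x(A)$. By (4.3), $y(t+2)$ leads $x(b_0)$ by $r/2$. If $b_0=T$ we are done. Otherwise,

$$\operatorname{dist}\big(x(u),x(A)\big)\ge r/2\quad\text{for }b_0\le u\le T.\tag{4.5}$$

Let $t_j=t+2+2j$ and $b_j=b_0+2j$. Let $v_j$ run cyclically through $v,v+2,\dots,v'-2$. We claim that whenever $b_j\le T$, one of the following holds:

- (a) $y(t_j)$ leads both $x(v_j)$ and $x(b_j)$ by $\mu$.
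- (b) $x(v_j)$ and $x(b_j)$ are $\mu$-ordered.

For $j=0$ we have (a). For the induction step, note that $\|x(v_j)-x(b_j)\|\ge r/2$ by (4.5), and recall that $\theta\le1/e$.

If (b) holds, then $x(v_j+2)$ and $x(b_j+2)$ are $\theta r/(2e)$-ordered by Lemmata 3.3 and 3.4, and hence $2\mu$-ordered.

If (a) holds, apply Lemma 3.5 to the two paths $x(v_j+\cdot)$ and $x(b_j+\cdot)$. In its second alternative, $y(t_j+2)$ leads both $x(v_j+2)$ and $x(b_j+2)$ by $\theta^2r/4=2\mu$. In its first alternative, the two paths are $\theta r/4$-ordered after one unit of time, and hence $2\mu$-ordered after two.

By (4.4), replacing $x(v_j+2)$ by $x(v_{j+1})$ costs at most $\mu$. This proves the claim.

Now take the last $j$ with $b_j\le T$, and follow the three paths for time $T-b_j<2$. The leads remain at least $\mu e^{-2}$, and $u=v_j+T-b_j$ belongs to $A$. This proves Theorem 2. ∎

### 4.3 Limit Sets

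In this subsection $x$ is a path in $\Sigma$ that, for every large $t$, is an $\eta(t)$-orbit on $[t,\infty)$. We assume that $\eta(t)$ is positive, nonincreasing and integrable. Let $\mathcal L$ be the set of limit points of $x$.

Suppose that $u_j\to\infty$, that $x(u_j)\to p$, and that the diameter of $x([u_j,u_j+1])$ tends to zero. The integrals $\int_{u_j}^{u_j+1}(x'+x)$ tend to $p$ and eventually belong to each $B_\eta(p)$. Thus $p$ is a rest point. In particular, if $x$ converges, its limit is a rest point.

The following two results are nonsmooth counterparts of the structure theorem of Hirsch (1999). The first proof is in the spirit of Dancer & Hess (1991).

**Lemma 4.2.** *If $p\in\mathcal L$ is a rest point, then no $w\in\mathcal L$ satisfies $w\gg p$ or $w\ll p$.*

*Proof.* By symmetry, suppose that $w\gg p$. Choose $r_0>0$ such that $p+r_0\ll w$ and the ball of radius $2r_0$ around $p$ lies in $\Omega$. For $0<r\le r_0$, let $\Delta_r=\{v\ge p:\langle v-p\rangle=r\}$. For $v\in\Delta_r$, let $\Gamma(v)$ be the set of $b\in B_0(v)$ such that

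$$b\ge p,\qquad\sum_{i\notin J}(b-p)_i\ge\kappa\min_{j\in J}(v-p)_j\quad\text{for every }J.\tag{4.6}$$

Since $p\in B_0(p)$, Assumption G shows that $\lim_{h\downarrow0}B(v+h)\in\Gamma(v)$. Moreover, $\Gamma$ has convex compact values and a closed graph. The same is then true of

$$v\mapsto\Big\{p+r\,\frac{b+v-2p}{\langle b+v-2p\rangle}:b\in\Gamma(v)\Big\}\subset\Delta_r.$$

Kakutani's fixed point theorem gives $v_r\in\Delta_r$ and $b\in\Gamma(v_r)$ with $b-p=\beta(v_r-p)$ for some $\beta\ge0$. The support of $v_r-p$ cannot be a proper subset $J$, by (4.6). Hence $p\ll v_r\ll w$.

Suppose that $\beta>1$, and choose $\eta>0$ with $b,w\gg v_r+3\eta$. At some late time $t$ we have $x(t)\ge v_r+3\eta$ and $\eta(t)\le\eta$. As long as $x\ge v_r+2\eta$, G1 gives $x'+x\ge b$, and so

$$x(t+u)\ge e^{-u}x(t)+(1-e^{-u})b\ge v_r+3\eta.$$

Thus $x$ stays above $v_r$ forever, contradicting $p\in\mathcal L$. If $\beta<1$, the same argument starting near $p$ keeps $x$ below $v_r$, contradicting $w\in\mathcal L$. Therefore $\beta=1$, and every $v_r$ is a rest point.

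Take a late time $t$ at which $x(t)$ is close to $w$. Put $\mu_j=5e\,\eta(t+j)$, $R_0=r_0$, and $R_{j+1}=R_j-k\mu_{j+1}/\theta$. By integrability, we may assume that $R_j\ge r_0/2$ for all $j$. We claim that

$$x(t+j)\ge v_r+\mu_j\quad\text{for all }0<r\le R_j.$$

This holds for $j=0$. If it holds for $j$, then $x$ dominates each of these $v_r$ on $[t+j,t+j+1]$. Also,

$$\|x(t+j)-v_r\|\ge\langle v_{R_j}-v_r\rangle/k=(R_j-r)/k.$$

Lemma 3.3 now gives the claim for $j+1$. Hence $x$ stays above $v_{r_0/2}\gg p$, contradicting $p\in\mathcal L$. ∎

**Proposition 4.3.** *There are no $z,z'\in\mathcal L$ with $z\ll z'$.*

*Proof.* Otherwise there is a fixed $h\in(0,1/2]$ such that $x(t_0)\ge x(u_0)+h$ for arbitrarily large $t_0$ and $u_0$. Theorem 2 then applies with $y=x$.

Suppose first that $\mathcal L$ contains a rest point $p$. In part 2 of Theorem 2, choose $T$ with $\|x(T)-p\|\le h^\nu/2$. In either alternative, some point of the path at a time no earlier than $\min\{t_0,u_0\}-K$ is $h^\nu/2$-ordered with $p$. Letting $t_0,u_0\to\infty$ contradicts Lemma 4.2.

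Suppose now that $\mathcal L$ contains no rest point. Then there is $d>0$ such that $x([u,u+1])$ has diameter at least $d$ for all large $u$. Also, for large $u$, no two points of $x([u,u+1])$ are $\theta d/2$-ordered. Indeed, by Lemma 3.6, arbitrarily late downward steps of this kind would give $\limsup x_1\le\limsup x_1-\theta d/(2e)$. Upward steps are excluded in the same way by using $\liminf x_1$.

Let $c=\min\{h^\nu,\theta^2d/2\}$. By part 1 of Theorem 2, there are large $t$ and $v$ such that $x(t)$ leads all of $x([v,v+1])$ by $c$. Apply Lemma 3.5 to the paths $x(v+\sigma+\cdot)$, $0\le\sigma\le1$. Here $g\ge d$ and the first alternative is excluded, so the same lead holds with $t+2$ and $v+2$. By induction,

$$x(t+u)\ge x(v+u)+ce^{-2}\quad\text{for all }u\ge0.$$

Taking upper limits of the first coordinate gives a contradiction. ∎

## 5 The Convergence Result

We now prove Theorem 1. We construct the biased process and estimate the noise (Section 5.2), obtain a lead much larger than the noise (Section 5.3), and amplify that lead by Theorem 2 (Section 5.4).

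### 5.1 Notations

Let $\varepsilon=1/(100\nu)$ and $f_n=\frac12(n+1)^{-1/2-\varepsilon}$, and fix $\lambda\in(0,1]$. Using independent uniform variables, construct coins $\omega'_{n+1}\ge\omega_{n+1}$ with $\Pr[\omega'_{n+1}=1]=\frac12+\lambda f_n$. Let $Y$ satisfy (3.2) with $Y_0=X_0$, the same $\zeta_n$, and the coins $\omega'_n$. By N1 and $\gamma_n\le1$, we have $Y_n\ge X_n$ for all $n$.

The relative entropy of the biased coin sequence with respect to the fair one is at most $4\lambda^2\sum_nf_n^2$. By Pinsker's inequality, every bounded measurable function $\Phi$ of the whole sequence satisfies

$$\mathrm E[\Phi(Y)-\Phi(X)]\le C\lambda\sup|\Phi|,\tag{5.1}$$

where $C$ does not depend on $\lambda$.

We use the following notations.

- Let $\tau_n=\sum_{i<n}\gamma_i$ and $n(t)=\max\{n:\tau_n\le t\}$. Let $\bar X(t)=X_{n(t)}$ and $\bar Y(t)=Y_{n(t)}$.
- Let $\rho(t)=e^{-t/a}$ and $\psi(t)=\rho(t)^{1/2+2\varepsilon}$. By N3, $\tau_n=a\log n+O(1)$, so $\rho(t)$ is of order $1/n(t)$. Also $\psi'+\psi\ge0$.
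- Let $x$ and $y$ solve $x'+x=B(\bar X)$ and $y'+y=B(\bar Y)$, with $x(0)=y(0)=X_0$. Both paths stay in $\Sigma$, and $y\ge x$.
- Let $\mathcal E$ be the event that $\|y(t)-x(t)\|\le\rho(t)^{8\varepsilon}$ for all large $t$.

### 5.2 The First Step

The bias is smaller than the noise. On $\mathcal E$, however, it is larger than the difference between the noise of $Y$ and the slightly shifted noise of $X$.

**Lemma 5.1.** *Almost surely, the following hold for all large $t$.*

1. *$\|\bar X(t)-x(t)\|$ and $\|\bar Y(t)-y(t)\|$ are at most $\rho(t)^{1/3}$.*
2. *On $\mathcal E$, for every $|\sigma|\le\rho(t)^{8\varepsilon}$,*

$$\bar Y(t)-\bar X(t+\sigma)\ge y(t)-x(t+\sigma)+2\psi(t).\tag{5.2}$$

*Proof.* Write the values of $H$ used by $X$ and $Y$ at step $i$ as $B(X_i)+U_{i+1}$ and $B(Y_i)+\lambda f_iD(Y_i)+U'_{i+1}$. Both $U$ and $U'$ are bounded martingale differences. Put

$$w_i=e^{\tau_{i+1}}-e^{\tau_i},\qquad M_n=\sum_{i<n}w_iU_{i+1},\qquad M'_n=\sum_{i<n}w_iU'_{i+1}.$$

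Then $w_i\le Cn^{a-1}$ for $i<n$.

The affine interpolation $\hat X$ of $X$ satisfies $(\hat X-x)'+(\hat X-x)=U_{n(t)+1}+O(\rho(t))$. Integrating this equation and its analogue for $Y$ gives

$$\begin{aligned}\bar X(t)-x(t)&=e^{-t}M_{n(t)}+O\big((1+t)\rho(t)\big),\\ \bar Y(t)-y(t)&=e^{-t}M'_{n(t)}+\varphi(t)+O\big((1+t)\rho(t)\big),\end{aligned}\tag{5.3}$$

where $\varphi(t)=\lambda\int_0^te^{u-t}f_{n(u)}D(\bar Y(u))\,du$. By N2, there are $c,C>0$ such that for $t\ge1$,

$$c\lambda\rho(t)^{1/2+\varepsilon}\le\varphi(t)\le C\rho(t)^{1/2+\varepsilon}.\tag{5.4}$$

By the Hoeffding–Azuma inequality and the Borel–Cantelli lemma, almost surely,

$$\|M_n-M_l\|\le n^{a-1+\varepsilon/2}(n-l)^{1/2}$$

for all large $n$ and all $l\le n$. The same holds for $M'$. This proves part 1.

A time shift $|\sigma|\le\rho(t)^{8\varepsilon}$ covers $O(n(t)^{1-8\varepsilon})$ steps. The same estimate therefore gives, uniformly in such $\sigma$,

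$$e^{-t-\sigma}M_{n(t+\sigma)}-e^{-t}M_{n(t)}=O\big(\rho(t)^{1/2+3\varepsilon}\big).\tag{5.5}$$

It remains to bound $M'-M$. The difference between the two values of $H$ is nonnegative and bounded. In each coordinate, its conditional variance is thus at most a constant times its conditional mean. Moreover,

$$\sum_{i<n}w_i\big(B(Y_i)-B(X_i)\big)=e^{\tau_n}\big(y(\tau_n)-x(\tau_n)\big).$$

Hence the predictable quadratic variation $V_n$ of any coordinate of $M'-M$ satisfies

$$V_n\le Cn^{2a-1}\big(\|y(\tau_n)-x(\tau_n)\|+n^{-1/2}\big).$$

On $\mathcal E$, this is at most $n^{2a-1-7\varepsilon}$ for all large $n$.

By Freedman (1975), a real martingale $Z$ with $Z_0=0$, increments bounded by $b$ and predictable quadratic variation $V$ satisfies

$$\Pr[\,|Z_n|\ge r,\ V_n\le v\,]\le2\exp\Big(-\frac{r^2}{2(v+br)}\Big).$$

For $r=n^{a-1/2-3\varepsilon}$, $v=n^{2a-1-7\varepsilon}$ and $b=Cn^{a-1}$, these probabilities are summable. Thus, almost surely on $\mathcal E$,

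$$e^{-t}\big(M'_{n(t)}-M_{n(t)}\big)=O\big(\rho(t)^{1/2+3\varepsilon}\big).$$

Together with (5.3)–(5.5), this proves (5.2). ∎

From now on we work on the event of probability one given by Lemma 5.1. For large $t$, both $x$ and $y$ are $\rho(t)^{1/3}$-orbits on $[t,\infty)$, and they have the same limit points as $X$ and $Y$. In particular, Section 4.3 applies to $x$.

### 5.3 The Second Step

**Proposition 5.2.** *Suppose that $\int_j^{j+1}\|x'\|\ge j^{-2}$ for infinitely many integers $j$. Then there are arbitrarily large $t_0$ and $u_0$, with $|t_0-u_0|\le1$, such that*

$$y(t_0)\ge x(u_0)+\rho(t_0)^{9\varepsilon}.$$

*Proof.* Suppose first that $\mathcal E$ fails. Let $m=y-x$, and take a large $t$ with $\|m(t)\|>\rho(t)^{8\varepsilon}$. We have $m\ge0$ and $m'+m=B(\bar Y)-B(\bar X)\ge0$. By G2 and Lemma 5.1, the second inequality in (3.1) holds after time $t$ whenever $\min_{j\in J}m_j\ge4\rho(t)^{1/3}$. By Remark 3.1, $m(t+1)\ge\theta\rho(t)^{8\varepsilon}$, which suffices.

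Suppose now that $\mathcal E$ holds. Take a large $j$ as in the statement, and put

$$s=\rho(j+3)^{8\varepsilon},\qquad t_*=j/(1+C_1),\qquad \tilde y=y+\psi,$$

where $C_1$ is the constant of Proposition 4.1 for $S=1$. Let $m_\sigma=\tilde y-x(\cdot+\sigma)$. For $|\sigma|\le s$ and $t_*\le t\le j+3$, inequality (5.2) reads

$$\bar Y(t)-\bar X(t+\sigma)\ge m_\sigma(t)+\psi(t).$$

Since $\psi'+\psi\ge0$, Assumption G gives (3.1) for $m_\sigma$ whenever $m_\sigma\ge-\psi$. Once $m_\sigma$ is nonnegative, it therefore remains so. Thus $\tilde y$ satisfies (P) on $[t_*,j+3]$, with $s_*=s$.

Also $\tilde y(t_*)\ge x(t_*)+\psi(t_*)$, and $j-t_*=C_1t_*\ge C_1\log(1/\psi(t_*))$. By Proposition 4.1, there is an interval $I=[\alpha,\alpha+s]\ni0$ whose shifts are all dominated by $\tilde y$ on $[j,j+3]$.

Let $g=\max_{\sigma\in I}\|m_\sigma(j+2)\|$. Each $e^tm_\sigma(t)$ is nonnegative and nondecreasing. Hence both the supremum norm and the total variation of $m_\sigma$ on $[j,j+2]$ are at most $Cg$. For $0\le\tau\le s$, the same is then true of the function

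$$v\mapsto x(v+\tau)-x(v)=m_\alpha(v-\alpha)-m_{\alpha+\tau}(v-\alpha)$$

on $[j,j+1]$, with a larger $C$. For almost every $v$,

$$x'(v)=\frac{x(v+s)-x(v)}s-\frac1s\int_0^s\big(x'(v+\tau)-x'(v)\big)\,d\tau.$$

Integrating norms over $[j,j+1]$ gives $j^{-2}\le Cg/s+Cg$. Thus $g\ge cs/j^2$ for a constant $c>0$. By Lemma 3.3, some $\sigma\in I$ satisfies

$$y(j+3)\ge x(j+3+\sigma)+\theta cs/j^2-\psi(j+3).$$

For large $j$, this lead exceeds $\rho(j+3)^{9\varepsilon}$. ∎

At the times supplied by Proposition 5.2, put

$$h=\rho(t_0)^{9\varepsilon},\qquad\eta=\rho(t_0-K-1)^{1/3}.$$

Since $18\nu\varepsilon<1/3$, we have $\eta\le h^{2\nu}$ for large $t_0$, so Theorem 2 applies. Note also that $h^\nu/2>4e\eta$.

### 5.4 The Last Step

*Proof of Theorem 1.* We prove the three assertions in turn.

**Convergence.** Let $\mathcal L(X)$ be the limit set of $X$, and let $\delta$ be its diameter. Suppose that $\delta>0$. Then $x$ has infinite length, so Proposition 5.2 and Theorem 2 apply at arbitrarily late times.

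We claim that some $y(t)$ with $t\ge t_0$ leads, by $h^\nu$, two points of $x([u_0-K,\infty))$ that are at least $\delta/4$ apart. If $x(A)$ has diameter at least $\delta/4$, this is part 1 of Theorem 2. Otherwise, there is $T\ge\max A$ with $\operatorname{dist}(x(T),x(A))\ge\delta/4$, and we use part 2. In its first alternative, $x(u+1)$ and $x(T+1)$ would be $\theta\delta/4$-ordered, by Lemmata 3.3 and 3.4. Proposition 4.3 rules this out at late times. The second alternative is the claim.

By Lemmata 3.3 and 3.4 again, $y(t+1)$ leads a point of $x([u_0-K,\infty))$ by $\theta\delta/4$. Letting $t_0\to\infty$, we obtain $z\in\mathcal L(X)$ and $z'\in\mathcal L(Y)$ with

$$z'\ge z+\theta\delta/4.$$

Define

$$\mathcal D(X)=\{q\in[-\Lambda,\Lambda]^k:q\le w\text{ for some }w\in\mathcal L(X)\},$$

and let $\Phi(X)$ be its volume. This is measurable, because a point $q$ of the cube belongs to $\mathcal D(X)$ exactly when $\liminf_n\max_i(q_i-X_{n,i})\le0$.

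Since $Y_n\ge X_n$, we have $\mathcal D(X)\subset\mathcal D(Y)$. The open cube $\{q:z\ll q\ll z+\theta\delta/4\}$ lies in $\mathcal D(Y)$. By Proposition 4.3, it is disjoint from $\mathcal D(X)$. Hence $\Phi(Y)-\Phi(X)\ge(\theta\delta/4)^k$ almost surely, including when $\delta=0$. By (5.1),

$$\mathrm E\big[(\theta\delta/4)^k\big]\le C(2\Lambda)^k\lambda.$$

The left side does not depend on $\lambda$. Therefore $\delta=0$ almost surely, and $X_n$ converges to a rest point $p$.

**The limit is a limiting zero.** Let

$$c=\lim_{r\downarrow0}\ \inf_{\|z-p\|\le r}\|F(z)\|,$$

and suppose that $c>0$. The vector $b=\lim_{r\downarrow0}B(p+r)$ satisfies $b\ge p$ and $\|b-p\|\ge c$. If an $\eta$-orbit $z$ leads $p$ at time $t$ by more than $4e\eta$, then $z\ge p+4\eta$ on $[t,t+1]$, and so $z'+z\ge b$ there. Consequently,

$$z(t+1)\ge p,\qquad\|z(t+1)-p\|\ge c/2.\tag{5.6}$$

The corresponding statement holds below $p$.

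For large $t$ we have $\|x'(t)\|=\|B(\bar X(t))-x(t)\|\ge c/2$. Thus Proposition 5.2 and Theorem 2 apply again. In part 2, choose $T$ with $\|x(T)-p\|\le h^\nu/2$. The first alternative would put $x(u+1)$ at distance at least $c/2$ from $p$, which is impossible at late times. The second alternative gives (5.6) for $z=y$, at arbitrarily late times.

Let $\Psi(X)=\limsup_n\langle X_n\rangle$. We have shown that $\Psi(Y)-\Psi(X)\ge c/2$ almost surely. Applying (5.1) and letting $\lambda\to0$ gives $c=0$ almost surely.

**The limit is not expanding.** The set of expanding points is covered by countably many closed balls $O'$, each contained in an open set $O$ on which (2.1) holds. Fix such a pair, and let $d>0$ be the distance from $O'$ to the complement of $O$.

Suppose that $p\in O'$ and that $Y_n\in O$ for all large $n$. The bounded nonnegative function $w=\ell\cdot(y-x)$ then eventually satisfies

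$$w'+w\ge(1+\alpha)\,\ell\cdot(\bar Y-\bar X).$$

On $\mathcal E$, inequality (5.2) gives $w'>\alpha w$, so $w$ is unbounded. Off $\mathcal E$, Lemma 5.1 gives $w'\ge\alpha w-C\rho^{1/3}$, while $w\ge(\min_i\ell_i)\rho^{8\varepsilon}$ at arbitrarily late times. Again $w$ is unbounded.

Thus, when $p\in O'$, the process $Y$ is outside $O$ infinitely often. Since $Y_n\ge X_n\to p$, it follows that $\Psi(Y)-\Psi(X)\ge d$. Applying (5.1) and letting $\lambda\to0$ gives $\Pr[p\in O']=0$. ∎

### 5.5 The Role of Irreducibility

Irreducibility cannot be dropped. Let

$$F(x_1,x_2)=\big(-x_1,\ \mathbf 1_{\{x_1>0\}}-x_2\big).$$

Take $X_0=0$ and $\gamma_n=1/(n+1)$, and let the $U_n$ be independent and uniform on $\{-1,1\}^2$. The process is bounded, and S1 and S3 hold.

The sequence $nX_{n,1}$ is a simple random walk. Up to a term that tends to zero, $X_{n,2}$ is the fraction of time that this walk has been positive. If $X_{n,2}$ converged with positive probability, then by the Hewitt–Savage zero-one law it would converge almost surely to a constant. This contradicts the arcsine law. Hence $X_n$ almost surely fails to converge.

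## 6 Applications

### 6.1 Additive Noise

*Proof of Theorem 2.2.* Fix $Q=[-R,R]^k$ with $R$ an integer. Increase its constant $L$, if necessary, so that $La\ge1$, and fix an integer $n_0\ge La$. There are countably many choices of $R$ and $n_0$, so it suffices to consider paths that stay in $[-R+1,R-1]^k$ from time $n_0$ on. We condition on $X_{n_0}$.

Let $\pi$ be the coordinatewise projection onto $Q$, and define

$$B(x)=\frac{G(\pi x)}L+\frac{\langle x-\pi x\rangle}{2k}.$$

Both $\pi x$ and $x-\pi x$ are nondecreasing in $x$, so G1 holds. For $x\le y$, write $y-x=d+d'$ with $d=\pi y-\pi x$. Then $d,d'\ge0$, and

$$\sum_{i\notin J}\big(B_i(y)-B_i(x)\big)\ge\frac\kappa L\min_{j\in J}d_j+\frac{\langle d'\rangle}{2k}.$$

Since $\min_{j\in J}(y_j-x_j)\le\min_{j\in J}d_j+\langle d'\rangle$, condition G2 holds with a new constant.

We have $\|B(x)\|\le C+\|x\|/2$. Therefore $H=B(x)+U/L$ maps a sufficiently large cube $\Sigma\supset Q$ into itself. Take for $\Omega$ a larger open cube. With step sizes $L\gamma_n$, the process (3.2) agrees with (1.1) as long as it stays in $Q$, and $B(x)-x=F(x)/L$ there.

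Finally, choose small neighborhoods $O_0$ and $O_1$ of the two points in S3, so that every point of $O_1$ leads every point of $O_0$ by a fixed positive amount. Let $P_i$ be the law of $U_1$ conditioned on $O_i$. For small $q>0$, the law of $U_1$ has the form $qP_0+qP_1+(1-2q)P$ for a probability measure $P$. Generate the noise by sampling from $P$ with probability $1-2q$, and from $P_\omega$ otherwise. Then Assumption N holds, and Theorem 1 completes the proof. ∎

### 6.2 Interacting Urns

Consider $N$ urns, each starting with $n_0$ balls. Urn $i$ has colors $0,\dots,m_i$, where $m_i\ge1$. Let $x_{i,j}$, for $1\le j\le m_i$, be the proportion of its balls whose color is at least $j$. The state space is

$$\Sigma=\{x:1\ge x_{i,1}\ge\dots\ge x_{i,m_i}\ge0\text{ for all }i\}.\tag{6.1}$$

In each period one ball is added to each urn. Given the past, the colors are independent, and the ball added to urn $i$ has color at least $j$ with probability $B_{i,j}(X_n)$, where $B$ is Borel.

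**Corollary 6.1.** *Suppose that $B$ is bounded and satisfies Assumption G on a bounded open convex neighborhood of $\Sigma$. Suppose also that $c\le B_{i,j}\le1-c$ on $\Sigma$ for some $c\in(0,1/2)$. Then the proportions converge almost surely to a limiting zero of $B(x)-x$ that is not expanding.*

*Proof.* Here $\gamma_n=1/(n+n_0+1)$. Let $\zeta=(V_1,\dots,V_N)$ be uniform on $[0,1]^N$, and set $H_{i,j}=\mathbf 1\{V_i<B_{i,j}(x)\}$.

If all $V_i<c$, then $H=(1,\dots,1)$. If all $V_i>1-c$, then $H=0$. Each of these events has probability $c^N$. On their union, redefine $H=\omega(1,\dots,1)$. This does not change the law of the process, and now Assumption N holds with $D=2c^N(1,\dots,1)$. ∎

## 7 Fictitious Play in Games

Consider a game with $N\ge2$ players, in which player $i$ has actions $0,\dots,m_i$, with $m_i\ge1$, and payoff function $u_i$. The game is *strictly supermodular* if, for all $i$ and $j<j'$, the difference $u_i(j',\cdot)-u_i(j,\cdot)$ is strictly increasing in each opponent's action.

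We represent mixed profiles by points of the set (6.1), and write $u_i(j,x)$ for the expected payoff of action $j$ against $x$. Fix $\beta>0$. The *logit response* $\operatorname{Lo}(x)\in\Sigma$ is the profile in which player $i$ chooses $j$ with probability proportional to $\exp(\beta u_i(j,x))$.

Let $X_0$ be any initial belief, and for $n\ge1$ let $X_n$ be the profile of empirical frequencies after $n$ periods. Fix $q\in(0,1]$. In period $n+1$, each player independently chooses the highest exact best response to $X_n$ with probability $1-q$, and uses the logit response otherwise. The case $q=1$ is the smooth model of Hofbauer & Sandholm (2002) and Benaïm & Faure (2012). For $q<1$, the expected motion jumps wherever a best response changes.

**Theorem 7.1.** *In every finite strictly supermodular game, for every $q\in(0,1]$ and $\beta>0$, the empirical frequencies $X_n$ converge almost surely. Their limit $p$ satisfies*

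$$p=(1-q)b+q\operatorname{Lo}(p),\tag{7.1}$$

*where $b$ is a profile of pure best responses to $p$.*

*Proof.* Extend the payoffs multi-affinely outside $\Sigma$. Increasing $x_{l,r}$ moves probability from action $r-1$ to action $r$ of player $l$. Thus, for $l\ne i$, the derivative $\partial u_i(j,x)/\partial x_{l,r}$ is strictly increasing in $j$ on $\Sigma$. By continuity, this remains true on the closure of a bounded open convex neighborhood $\Omega$.

It follows that the profile $\operatorname{BR}(x)$ of highest best responses is nondecreasing on $\Omega$. For $l\ne i$, we also have

$$\frac{\partial\operatorname{Lo}_{i,j}}{\partial x_{l,r}}=\beta\operatorname{Cov}\Big(\mathbf 1\{Z\ge j\},\ \frac{\partial u_i(Z,x)}{\partial x_{l,r}}\Big),$$

where $Z$ is player $i$'s logit choice. The covariance is positive, because $Z$ has full support and both functions of $Z$ are nondecreasing and nonconstant. By compactness, it is bounded below on $\Omega$ by a positive constant. The derivatives with $l=i$ vanish.

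Hence $B=(1-q)\operatorname{BR}+q\operatorname{Lo}$ satisfies G1. For every $J$, some coordinate in $J$ and some coordinate outside $J$ belong to different players, so G2 holds as well. The logit term keeps each $B_{i,j}$ away from $0$ and $1$. The proof of Corollary 6.1, with $n_0=0$, now shows that $X_n$ converges almost surely to a limiting zero $p$ of $B(x)-x$.

Take $z_j\to p$ with $B(z_j)-z_j\to0$. Along a subsequence, $\operatorname{BR}(z_j)$ is a constant pure profile $b$. By continuity of the payoffs, $b$ consists of best responses to $p$. Passing to the limit gives (7.1). ∎

*Remark 7.1.* The rest points of the differential inclusion also include solutions of (7.1) in which $b$ mixes among tied best responses. Theorem 7.1 excludes every rest point that requires such mixing. The theorem does not cover $q=0$ or $\beta=0$, since G2 then fails.
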